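# Cycles, Chaos, and Approximate Universality in Discounted LQG Control with Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In Başar's linear-quadratic-Gaussian (LQG) problem with active learning, a controller profits from surprising an observer who learns from noisy records of the controls. We show that, beyond the scalar first-order model, the optimal policy of the discounted infinite-horizon problem need not become stationary. Our examples are stable and time-invariant, and their optimal policies are linear and unique among all nonlinear and randomized policies. With one control and any discount factor $\beta$ close enough to one, there are an invertible ARMA(4,3) model, a noise level, and a prior for which the optimal gain has period two. With two controls and a scalar autoregression of lag $T$, the optimal policy can be chaotic whenever $\beta^T$ is small enough. With sufficiently many controls, every bounded continuous map of $\mathbb R^d$ can be imitated at every discount factor: in a suitable model, rescaled control variances sampled at a fixed interval iterate the map forever, with an arbitrarily small prescribed error per step.**

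## I. Introduction

Infinite-horizon LQG theory rests on the convergence of Riccati recursions. With time-invariant data and the usual stability conditions, the optimal gains settle down, and the design reduces to algebraic equations. The convergence reflects a contraction property of the Riccati map [5]. It is natural to hope that it survives when the control also determines the quality of the information.

Başar [1] found one of the few problems of this nonneutral type that can be solved. It is the commitment version of a model of monetary policy due to Cukierman and Meltzer [6]; see also [2]. For one control and a scalar first-order state, he derived the best affine policy and gave conditions for its overall optimality. His last theorem describes the infinite-horizon policy as tending to a stationary one, and he closed by suggesting that the results should extend to higher-order ARMA processes.

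We show that stationarity does not extend, and that the long-run behavior is essentially unrestricted.

1. With one control, the ARMA extension has optimal policies of period two. This holds for every discount factor near one, with suitable coefficients and prior (Theorem 3.1).
2. With two controls and a scalar autoregression of lag $T$, periodic orbits of all periods and Li–Yorke chaos occur for suitable coefficients if $\beta^T$ is small (Theorem 4.1).
3. If the number of controls and the lag may be chosen, the optimal policy can follow any bounded continuous map to any prescribed accuracy per step, whatever the discount factor (Theorem 5.1).

These results do not concern the case of one control and a scalar first-order state, and so do not contradict the theorems of [1].

The closest precedents are in optimal growth theory. Concave discounted programs converge under suitable conditions when discounting is mild [14], but they can also cycle [3] or be chaotic [11]. Boldrin and Montrucchio [4] showed that any $C^2$ map is the policy function of some concave program with a small discount factor. Their return function is built from the map. Here the reward is a fixed quadratic, the dynamics are linear and Gaussian, and only matrices and a lag are at our disposal. Irregular optimal schedules also occur in Kalman filtering with a discrete choice of sensors [7], whereas our problem has no discrete choices. We know of no earlier cycles or chaos in problems of the type of [1].

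Section II formulates the problem and reduces it to a deterministic one. This step combines the auxiliary estimator of [1] with covariance arguments of the kind used in [13] and [16]. Sections III–V prove the three theorems, and Section VI concludes. The Appendix gives an economic interpretation.

## II. The General Mathematical Model

A prime denotes transposition, and $\|\cdot\|$ is the operator norm. The problem is to maximize

$$J=\sum_{k=0}^\infty\beta^kE\Big\{(Cx_k)'\big(u_k-E[u_k|I_k]\big)-\tfrac12|u_k|^2\Big\},\qquad 0<\beta<1,\tag{2.1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and

$$x_k=Ax_{k-T}+v_k\quad(k\ge T),\qquad y_k=u_k+w_k,\qquad I_k=(y_0,\dots,y_{k-1}).\tag{2.2}$$

The lag $T$ is a positive integer, and $A$ has spectral radius less than one. The variables $x_0,\dots,x_{T-1}\sim N(0,P_0)$, $v_k\sim N(0,R)$, and $w_k\sim N(0,W)$ are independent, with $W\succ0$. We call $P_0$ the *prior*. Apart from means, the model of [1] is the case $n=m=T=C=1$.

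A policy makes $u_k$ a square-integrable Borel function of $x_0,\dots,x_k$, of $I_k$, and of independent private randomness. The expectations in (2.1) are uniformly bounded above, so $J$ is well defined. Put

$$e_k=x_k-E[x_k|I_k],\qquad \hat u_k=E[u_k|I_k].$$

A policy is *linear* if $u_k=L_ke_k$ with deterministic gains $L_k$. Uniqueness of a policy is understood almost surely. For any policy, define

$$P_k=\operatorname{cov}e_k,\quad \Gamma_k=Ee_ku_k',\quad U_k=\operatorname{cov}(u_k-\hat u_k),\quad X_k=\operatorname{cov}\big(x_k-E[x_k|I_{k+T}]\big).$$

For $P\succeq0$, let $\mathcal G(P)$ be the set of triples $(\Gamma,U,X)$ with

$$\begin{pmatrix}P&\Gamma\\ \Gamma'&U\end{pmatrix}\succeq0,\qquad 0\preceq X\preceq P-\Gamma(U+W)^{-1}\Gamma'.\tag{2.3}$$

By Schur complements, these constraints are jointly convex in $(P,\Gamma,U,X)$. We regard the block matrix as the covariance of a centered pair $(e,u)$, independent of $w\sim N(0,W)$, and write

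$$\phi(\Gamma,U)=2\operatorname{tr}C\Gamma-\operatorname{tr}U=\operatorname{tr}CPC'-E|u-Ce|^2,\qquad X^K=\operatorname{cov}\big(e-K(u+w)\big).$$

For fixed $K$, the matrix $X^K$ is affine in $(\Gamma,U)$. Its least value over $K$ is the upper bound on $X$ in (2.3), attained at $K=\Gamma(U+W)^{-1}$.

Set $b=\beta^T$. Let $\mathcal V(P)$ be the supremum of $\sum_jb^j\phi(\Gamma_j,U_j)$ over all sequences that start at $P$ and satisfy $(\Gamma_j,U_j,X_j)\in\mathcal G(P_j)$ and $P_{j+1}=AX_jA'+R$. Among sequences with nonnegative objective, each coordinate is bounded. A diagonal argument and Fatou's lemma therefore show that the supremum is attained. The function $\mathcal V$ is concave, and

$$\mathcal V(P)=\max_{\mathcal G(P)}\big\{\phi(\Gamma,U)+b\,\mathcal V(AXA'+R)\big\}.\tag{2.4}$$

If $\Sigma_0=P$ and $\Sigma_{j+1}=A\Sigma_jA'+R$, then

$$\operatorname{tr}CPC'\le\mathcal V(P)\le\sum_{j\ge0}b^j\operatorname{tr}C\Sigma_jC'.\tag{2.5}$$

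*Proposition 2.1:* An optimal policy exists. Under every optimal policy and at every stage, $\hat u_k=0$, and $(\Gamma_k,U_k,X_k)$ attains the maximum in (2.4) at $P_k$.

*Proof:* Consider any policy. The estimator $E[x_k|I_k]+K(y_k-\hat u_k)$ is a function of $I_{k+T}$, so $X_k\preceq X^K$ for every $K$. Hence $(\Gamma_k,U_k,X_k)\in\mathcal G(P_k)$. Independence of $v_{k+T}$ gives $P_{k+T}=AX_kA'+R$. Twice the expected stage reward is $\phi(\Gamma_k,U_k)-E|\hat u_k|^2$. Summing over each residue class of $k$ modulo $T$ gives

$$2J\le(1+\beta+\dots+\beta^{T-1})\,\mathcal V(P_0).$$

It suffices to attain this bound. Take an optimal deterministic sequence and implement it independently in each residue class. If the actual error covariance dominates $P_j$, a linear function of the error plus independent Gaussian noise has the moments $(\Gamma_j,U_j)$. By the Kalman filter formula, the next error covariance then dominates $P_{j+1}$. Induction completes the proof. □

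We will repeatedly complete a square. Suppose that $\Lambda\succeq0$, $M=I-K'\Lambda K$, and $ML=C-K'\Lambda$. Expanding $X^K$ gives

$$\begin{aligned}\phi(\Gamma,U)+\operatorname{tr}\Lambda X={}&\operatorname{tr}(\Lambda+L'ML)P+\operatorname{tr}K'\Lambda KW\\&-E(u-Le)'M(u-Le)-\operatorname{tr}\Lambda(X^K-X).\end{aligned}\tag{2.6}$$

If $M\succ0$, both subtracted terms are nonnegative on $\mathcal G(P)$.

## III. One Control: An Optimal Policy of Period Two

In this section $T=m=1$, $C=c'$, and $W=\sigma$.

*Theorem 3.1:* For every $\beta$ sufficiently close to one, there is a model with $n=4$, $R$ of rank one, $\sigma>0$, and a prior $P_0\succ0$, such that:

i) the process $c'x_k$ obeys a stable and invertible ARMA(4,3) equation;

ii) the unique optimal policy is $u_k=\ell_k'e_k$, where $\ell_{k+2}=\ell_k\ne\ell_{k+1}$ and $P_{k+2}=P_k\succ0$ for all $k$.

We first give sufficient conditions for optimality. We then construct a constant solution of these conditions and show that a solution of period two branches from it.

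### A. Sufficient Conditions

The filter equations for the policy $u_k=\ell_k'e_k$ are

$$V_k=\ell_k'P_k\ell_k+\sigma,\quad V_kK_k=P_k\ell_k,\quad P_{k+1}=A(P_k-V_kK_kK_k')A'+R.\tag{3.1}$$

Given scalars $M_k$, put

$$\Lambda_k=\sum_{j\ge1}\beta^jM_{k+j}(A^j)'\ell_{k+j}\ell_{k+j}'A^j,\tag{3.2}$$

$$c_k=M_k\ell_k+\Lambda_kK_k,\qquad s_k=M_k+K_k'\Lambda_kK_k.\tag{3.3}$$

*Lemma 3.1:* Suppose that $\ell_k$ and $M_k>0$ are periodic, and that $c_k$ and $s_k$ do not depend on $k$. Then $u_k=\ell_k'e_k$ is the unique optimal policy for $c=c_0/s_0$.

*Proof:* After dividing all $M_k$ by $s_0$, we may assume $s_k=1$. Then (2.6) applies with $(\Lambda,K,M,L)=(\Lambda_k,K_k,M_k,\ell_k')$. With $\Pi_k=\Lambda_k+M_k\ell_k\ell_k'$, we have $\Lambda_k=\beta A'\Pi_{k+1}A$. The covariances of an arbitrary policy, marked by tildes, therefore satisfy

$$\operatorname{tr}\Lambda_k\tilde X_k=\beta\operatorname{tr}\Pi_{k+1}(\tilde P_{k+1}-R).$$

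Multiply (2.6) by $\beta^k$ and sum. The terms in $\Pi_k\tilde P_k$ telescope, and $\tilde P_k$ is bounded. Hence $2J$ equals a constant independent of the policy, minus

$$\sum_k\beta^k\Big[E\hat u_k^2+M_kE(u_k-\hat u_k-\ell_k'e_k)^2+\operatorname{tr}\Lambda_k(\tilde X_k^{K_k}-\tilde X_k)\Big].$$

Every term is nonnegative, and all vanish for the stated policy. The first two vanish at every stage only for that policy. □

### B. A Constant Solution

We begin with the limiting case of unit roots and $\sigma=0$, and perturb it at the end. Identify $\mathbb R^4$, through coefficients, with the polynomials $f$ of degree at most three. Define

$$(A_0f)(j)=f(j+1),\qquad \ell'f=f(0),\qquad \hat f(z)=\sum_{j\ge0}f(j)z^j=\frac{n_f(z)}{(1-z)^4}.$$

The numerator $n_f$ ranges over all polynomials of degree at most three. For $\mu,\tau\in(0,1)$, let $K$ be the polynomial $g$ with

$$n_g(z)=\big(1+(1-\mu)z\big)(1+\tau z^2).$$

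Then $\ell'K=1$ and $\ell'A_0^jK=g(j)$.

Put $F=A_0(I-K\ell')$. Since $\widehat{Ff}=(\hat f-f(0)\hat g)/z$, the matrix $F$ shifts the Taylor coefficients of $n_f/n_g$ one place to the left. Let $f'Yf$ be the sum of the squares of those coefficients. Then $Y\succ0$, the matrix $F$ is stable, and

$$Y=\ell\ell'+F'YF.$$

Set $P=Y^{-1}$. From $FK=0$ we get $P\ell=K$ and $\ell'P\ell=1$.

For $\tilde F=Y^{1/2}FY^{-1/2}$, the matrices $I-\tilde F'\tilde F$ and $I-\tilde F\tilde F'$ have the same eigenvalues. Consequently

$$R:=P-FPF'=P-A_0(P-KK')A_0'\tag{3.4}$$

is positive semidefinite of rank one, say $R=\gamma\gamma'$. We have obtained a constant solution of (3.1) with $A=A_0$, $\sigma=0$, and $V=1$. For $M_k\equiv1$, the matrix (3.2) is $Q$, where

$$f'Qf=\sum_{j\ge1}\beta^jf(j)^2.$$

A power series whose coefficients are polynomial in $j$ is a rational function with its only pole at $1$. We use that function to evaluate the series at $-1$. Define

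$$G_t=\sum_{j\ge0}t^jg(j)A_0^j,\qquad N_t=G_t+\sum_{j\ge1}t^jA_0^jK\ell'A_0^j,$$

$$\xi_t=G_tK,\qquad \zeta_t=G_t'\ell,\qquad \Phi(t)=\sum_{j\ge0}t^jg(j)^2.$$

These satisfy

$$\ell'\xi_t=K'\zeta_t=\Phi(t),\qquad N_t'\ell=2\zeta_t-\ell,\qquad N_tK=2\xi_t-K.\tag{3.5}$$

*Lemma 3.2:* Let $\delta=1-\beta$, $\mu=\delta^{2/3}$, $\tau_*=3-2\sqrt2$, and $\kappa=(1-\tau_*^2)/16$. For small $\delta$ there is a continuous path $\tau(\theta)=\tau_*+O(\mu)$, $-\frac12\le\theta\le1$, along which the following hold uniformly, for $t\in\{-1,-\beta\}$:

i) $\Phi(-1)=\theta\kappa\delta$ and $\Phi(-\beta)=(\theta+1+o(1))\kappa\delta$;

ii) $\|P^{-1/2}\|=O(\mu^{-1/2})$ and $|P^{-1/2}\xi_t|=O(1)$;

iii) $\|Q^{-1/2}\|=O(\delta^{1/2})$ and $|Q^{-1/2}\zeta_t|=O(\mu\delta^{1/2})$;

iv) $(1-z)^4(QK+\ell)'(I-zA_0)^{-1}\gamma$ is a cubic with no zeros in $|z|\le1$.

*Proof:* i) At $\mu=0$ we have $g(j)=a(j)+a(j+1)$, where

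$$a(j)=\tfrac16\big[(1+\tau)(j^3+2j)+3(1-\tau)j^2\big].$$

Direct expansion gives, still at $\mu=0$,

$$\Phi(t)=\frac{(1+\tau^2t^2)(1+18t+42t^2+18t^3+t^4)+2\tau t^2(14+52t+14t^2)}{(1-t)^7}.$$

Thus $\Phi(-1)=(1-6\tau+\tau^2)/16$, which has a simple zero at $\tau_*$. At that zero, $d\Phi/dt$ at $t=-1$ equals $\kappa$. The implicit function theorem gives the path and i).

ii) Write $\langle p\rangle=\sum_j(-1)^jp(j)$. Then $\langle j^3\rangle=\frac18$ and $\langle j^5\rangle=-\frac14$, while positive even powers give zero. Hence $\langle a^2\rangle=0$. At $\mu=0$ we have $\sum_j(-1)^jg(i+j)=a(i)$, and $a(0)=0$. Therefore

$$\hat\xi_{-1}(-1)=\sum_{i,j}(-1)^{i+j}g(i)g(i+j)=\langle ga\rangle=\tfrac12\Phi(-1)+\langle a^2\rangle.$$

This vanishes at $\tau_*$. By smoothness in $(t,\mu,\tau)$, we get $n_{\xi_t}(-1)=O(\mu)$ along the path.

On the unit circle, $|1+z|\le2|1+(1-\mu)z|$, and the mean of $|1+(1-\mu)z|^{-2}$ is at most $1/\mu$. Split $n_f$ into $n_f(-1)$ and a multiple of $1+z$. Parseval's identity gives

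$$f'Yf=O\big(|f|^2+n_f(-1)^2/\mu\big),$$

which proves ii).

iii) Let $f(j)=\sum_{r=0}^3f_rj^r$. Comparison with the integral against $e^{-u}$, where $u=\delta j$, shows that $f'Qf$ is at least a positive constant times $\sum_rf_r^2\delta^{-2r-1}$. The functional $\zeta_t'$ is bounded, and its value on the constant polynomial $1$ is $\hat g(t)=O(\mu)$. Both estimates follow.

iv) The impulse response is the cubic

$$\psi(j)=(QK+\ell)'A_0^j\gamma=\sum_{i\ge0}\beta^ig(i)\gamma(i+j).$$

The vector $\gamma$ stays bounded, because $\gamma\gamma'\preceq P$ and $Y$ is uniformly positive definite. Since $A_0$ preserves leading coefficients, (3.4) shows that $\gamma$ and $g$ have the same leading coefficient after a choice of sign. Hence $\delta^7\psi(v/\delta)$ converges, coefficient by coefficient, to a positive multiple of

$$\int_0^\infty e^{-u}u^3(u+v)^3\,du=720+360v+72v^2+6v^3.$$

It follows that the cubic $\delta^8s^4\hat\psi(1-\delta s)$ converges to a positive multiple of $20s^3+10s^2+4s+1$. By the Routh criterion, the zeros of this limit have negative real parts. For small $\delta$, all three zeros of $\hat\psi$ therefore have real part greater than one. □

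### C. Proof of Theorem 3.1

Fix a small $\delta$, and let $R$ be given by (3.4). For $A=\rho A_0$, with $(\rho,\sigma)$ near $(1,0)$, set

$$\ell_k=\ell+(-1)^k\dot\ell,\qquad M_k=1+(-1)^k\alpha.$$

At the constant solution, the derivative of the Riccati map is $Z\mapsto FZF'$, whose spectral radius is less than one. The implicit function theorem therefore gives a nearby two-periodic solution of (3.1), depending smoothly on the parameters. Define

$$\Theta(\dot\ell,\alpha)=\tfrac12(c_0-c_1,\ s_0-s_1)\in\mathbb R^5.$$

Always $\Theta(0,0)=0$. By Lemma 3.1, we need a small zero of $\Theta$ with $\dot\ell\ne0$.

We compute the Jacobian at the origin for $(\rho,\sigma)=(1,0)$. By symmetry, first-order variations alternate in sign; we denote their amplitudes by dots. The Riccati equation gives

$$\dot P=-\sum_{j\ge1}(-1)^jA_0^j\big(\dot VKK'+\dot KK'+K\dot K'\big)(A_0^j)'.$$

Linearize $P\ell=VK$ and $\ell'K=1$, and use (3.5). The result is

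$$P\dot\ell-N_{-1}\dot K-\xi_{-1}\dot V=0,\qquad 2\zeta_{-1}'\dot K+\Phi(-1)\dot V=0.\tag{3.6}$$

These equations determine $(\dot K,\dot V)$ from $\dot\ell$. Indeed, if $\dot\ell=0$, they imply $-\dot P=F\dot PF'$, and then all variations vanish.

Next linearize (3.2) and (3.3), using $s_k=K_k'c_k$ when $\sigma=0$. This gives

$$\dot c=N_{-\beta}'\dot\ell+Q\dot K+\zeta_{-\beta}\alpha,\qquad 2K'\dot c-\dot s=2\xi_{-\beta}'\dot\ell+\Phi(-\beta)\alpha.\tag{3.7}$$

Up to a factor that is continuous and nonzero along the path, the Jacobian determinant of $\Theta$ is thus

$$\det\begin{pmatrix}P&-N_{-1}&-\xi_{-1}&0\\ N_{-\beta}'&Q&0&\zeta_{-\beta}\\ 0&2\zeta_{-1}'&\Phi(-1)&0\\ 2\xi_{-\beta}'&0&0&\Phi(-\beta)\end{pmatrix}.\tag{3.8}$$

Multiply this matrix on both sides by $\operatorname{diag}(P^{-1/2},Q^{-1/2},1,1)$. Since $N_t$ is bounded, Lemma 3.2 shows that the leading $8\times8$ block becomes the identity plus off-diagonal blocks of order $(\delta/\mu)^{1/2}$. Its Schur complement is

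$$\begin{pmatrix}\Phi(-1)+O(\delta\mu^{1/2})&O(\delta\mu^2)\\ O(1)&\Phi(-\beta)+O(\delta\mu^{1/2})\end{pmatrix}.$$

As $\mu=\delta^{2/3}$, this has determinant $\theta(\theta+1)\kappa^2\delta^2+o(\delta^2)$. The Jacobian determinant therefore has opposite signs at $\theta=-\frac12$ and $\theta=1$. These signs persist for $\rho<1$ and $\sigma>0$ close enough to $1$ and $0$.

We now apply the classical degree argument for bifurcation [8]. Suppose that, for every $\theta$, the origin were the only zero of $\Theta$ in some fixed small closed ball. The Brouwer degree on that ball would be independent of $\theta$, contradicting the change of sign. Hence there are arbitrarily small nonzero zeros, for suitable $\theta$.

Such a zero has $\dot\ell\ne0$. Indeed, $\Theta(0,\alpha)$ is linear in $\alpha$, and the coefficient of its first four components is close to $\zeta_{-\beta}$. That vector is nonzero because $\hat g(-\beta)\ne0$.

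Finally, $P_k\succ0$, $M_k>0$, and the location of the zeros in Lemma 3.2 iv) are open conditions. They hold if the perturbations and the ball are small enough. The autoregressive polynomial is $(1-\rho z)^4$, which proves i). Lemma 3.1 proves ii). □

## IV. Two Controls: Chaos

Adding a poorly monitored control makes it possible to identify the optimal recursion globally, in a limit. We work in dimension $n$, as Section V will require. Functions of symmetric matrices are defined spectrally.

Define a continuous function $q$ on $(0,\infty)$ by

$$q(p)=\begin{cases}\chi(1+\chi),& p=\chi(1+\chi)^2,\quad 0<\chi\le1,\\[2pt] \tfrac12\big(p-\sqrt{p^2-4p}\big),&p\ge4.\end{cases}\tag{4.1}$$

It increases up to $q(4)=2$ and decreases afterwards. As $t\downarrow0$,

$$q(4-t)=2-\tfrac38t+O(t^2),\qquad q(4+t)=2-\sqrt t+O(t).\tag{4.2}$$

*Lemma 4.1:* Let $C=W=I$, $0<\lambda<1$, and $P\succ0$. There is a scalar function $q_\lambda$ such that $\phi(\Gamma,U)+\lambda\operatorname{tr}X$ has a unique maximizer on $\mathcal G(P)$, with

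$$X=q_\lambda(P),\qquad I+U=Pq_\lambda(P)^{-1}.$$

For fixed $\lambda$ and bounded $P$, every $\varepsilon$-optimal triple is within $O(\sqrt\varepsilon)$ of the maximizer. As $\lambda\uparrow1$, $q_\lambda\to q$ uniformly on compact subsets of $(0,\infty)$.

*Proof:* For $p>0$, choose $\chi\in(0,1)$ and $l$ such that

$$l=\frac{1-\lambda\chi}{1-\lambda\chi^2},\qquad \chi(l^2p+1)=lp.\tag{4.3}$$

This is possible because, after substitution, $\chi(l^2p+1)-lp$ equals $-p$ at $\chi=0$ and $1$ at $\chi=1$. Set

$$q_\lambda(p)=\chi/l=p/(l^2p+1).$$

Apply (2.6) with $\Lambda=\lambda I$, $K=\chi(P)$, and $L=l(P)$. Then $M\succeq(1-\lambda)I$, and both subtracted terms vanish at the feasible point $u=Le$, $X=q_\lambda(P)$. An $\varepsilon$-optimal triple satisfies

$$E|u-Le|^2\le\varepsilon/(1-\lambda),\qquad \operatorname{tr}(X^K-X)\le\varepsilon/\lambda.$$

This proves the first two assertions.

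Note that $1/(1+\chi)\le l\le1$. Consider any limit point of $(p,\chi,l)$ as $\lambda\uparrow1$, with $p$ in a compact set. If $\chi<1$, then $l=1/(1+\chi)$ and $p=\chi(1+\chi)^2$. If $\chi=1$, then $l(1-l)p=1$ and $l\ge\frac12$. In both cases $\chi/l=q(p)$, which proves the last assertion. □

*Proposition 4.1:* Let $A$ be invertible with $\|A\|<1$, and let $R\succ0$ and $\eta>0$. Put

$$\mathcal D=\{P:D^{-1}I\preceq P\preceq DI\},$$

where $R\succeq D^{-1}I$ and $\|A\|^2D+\|R\|\le D$. Whenever $b=\beta^T$ is sufficiently small, there are $C$ and $W\succ0$, with $m=2n$, such that the following hold for every prior in $\mathcal D$.

i) The optimal policy is unique and linear, and $P_{k+T}=\mathcal T(P_k)$ for a continuous map $\mathcal T:\mathcal D\to\mathcal D$.

ii) If $u_k^{(1)}$ denotes the first $n$ controls, then for all $k$,

$$\|X_k-q(P_k)\|\le\eta,\qquad \big\|I+\operatorname{cov}u_k^{(1)}-P_kq(P_k)^{-1}\big\|\le\eta.$$

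*Proof:* The set $\mathcal D$ is invariant under every policy. Fix $\lambda<1$ so close to one that replacing $q$ by $q_\lambda$ changes the expressions in ii) by at most $\eta/2$ on $\mathcal D$. Take

$$C=\begin{pmatrix}I\\ C_2\end{pmatrix},\qquad C_2=(\lambda/b)^{1/2}A^{-1},\qquad W=\operatorname{diag}(I,b^{-2}I).$$

All estimates below are uniform in $P\in\mathcal D$ as $b\to0$.

By (2.5), $\mathcal V(P)=\operatorname{tr}C_2PC_2'+O(1)$ on bounded sets. Hence the continuation reward satisfies

$$\psi(X):=b\,\mathcal V(AXA'+R)=\text{const}+\lambda\operatorname{tr}X+O(b),\qquad 0\preceq X\preceq2DI.\tag{4.4}$$

Up to a term depending only on $P$, the objective in (2.4) is therefore

$$-E|u^{(1)}-e|^2-E|u^{(2)}-C_2e|^2+\lambda\operatorname{tr}X+O(b).$$

The choice $u^{(1)}=l(P)e$, $u^{(2)}=C_2e$ permits

$$X=\big(P^{-1}+l(P)^2+b^2C_2'C_2\big)^{-1}=q_\lambda(P)+O(b).$$

Conversely, deleting the second group of controls from a feasible triple leaves a triple feasible for Lemma 4.1. So every maximizer has $E|u^{(2)}-C_2e|^2=O(b)$, and its remaining part is $O(b)$-optimal in that lemma. Together with Proposition 2.1, this proves ii).

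For uniqueness, fix a maximizer $\omega^*=(\Gamma^*,U^*,X^*)$. The matrix $X^*$ stays a fixed distance from the boundary of the set in (4.4). Since $\psi$ is concave, all its supergradients at $X^*$ equal $\lambda I+O(b)$.

By the first-order condition for concave programs, one such supergradient $\Lambda\succ0$ makes $\omega^*$ a maximizer of $\phi+\operatorname{tr}\Lambda X$. The supergradient inequality shows that every maximizer in (2.4) also maximizes this function.

Let $K=\Gamma^*(U^*+W)^{-1}$. The affine function $X^K$ is tangent to the upper bound in (2.3) at $(\Gamma^*,U^*)$. Hence $(\Gamma^*,U^*)$ maximizes the affine majorant $\phi+\operatorname{tr}\Lambda X^K$, and $X^*=X^K$ there. Every maximizer in (2.4) must then maximize this majorant and satisfy $X=X^K$. By (2.6), it is unique and has the form $u=Le$, provided that $K'\Lambda K\prec I$.

To check this, write $K=(K_1,K_2)$. From $KWK'\preceq P$ we get $K_2=O(b)$. The first block of the normal equations is

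$$K_1(U_{11}^*+I)+K_2U_{21}^*=\Gamma_1^*,$$

and $U_{21}^*=O(b^{-1/2})$. Thus $K_1=\chi(P)+o(1)$, and $\|K'\Lambda K\|\le\lambda+o(1)<1$.

Proposition 2.1 now gives uniqueness and linearity of the policy. The function $\mathcal V$ is continuous on positive definite matrices, and the maximizers are bounded for fixed $b$. A limit of maximizers is therefore a maximizer, so $\mathcal T$ is continuous. □

We use the theorem of Li and Yorke [10] in the following form. Suppose that a continuous map $\mathcal T$ of an interval into itself has a point $a$ with

$$\mathcal T^3(a)\le a<\mathcal T(a)<\mathcal T^2(a).$$

Then $\mathcal T$ has periodic points of every period. It also has an uncountable *scrambled set*: no orbit from this set is asymptotic to a periodic orbit, and any two distinct points $p,\tilde p$ of it satisfy

$$\liminf_j|\mathcal T^j(p)-\mathcal T^j(\tilde p)|=0<\limsup_j|\mathcal T^j(p)-\mathcal T^j(\tilde p)|.$$

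*Theorem 4.1:* For every $\rho\in(0,1)$ there are $r>0$ and $b_0>0$ with the following property. If $\beta^T\le b_0$, there is a model with $n=1$, $m=2$, $A=\rho$, and $R=r$, and an invariant interval of priors, on which:

i) the optimal policy is unique and linear;

ii) the optimal variance map $\mathcal T$ has periodic points of every period and an uncountable scrambled set;

iii) for priors in that set, the optimal gains are not asymptotically periodic.

*Proof:* Put $r=4+t^2-2\rho^2$ and $\mathcal T_*(p)=r+\rho^2q(p)$. By (4.2),

$$\mathcal T_*(4)=4+t^2,\qquad \mathcal T_*^2(4)=4-\rho^2t+O(t^2),\qquad \mathcal T_*^3(4)=4-\tfrac38\rho^4t+O(t^2).$$

Fix $t>0$ so small that the last two values are below $4$. Proposition 4.1 gives i) and makes $\mathcal T$ uniformly close to $\mathcal T_*$. We may therefore arrange that

$$\mathcal T(4)>4,\qquad \mathcal T^2(4)<4,\qquad \mathcal T^3(4)<4.$$

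By continuity, some $a\in(\mathcal T^2(4),4)$ has $\mathcal T(a)=4$. This point satisfies the Li–Yorke inequalities, which proves ii).

For a given gain, the scalar filter recursion is a contraction with constant $\rho^2$. Asymptotically periodic gains would thus make $P_{jT}$ approach a periodic sequence. By continuity, that sequence would be an orbit of $\mathcal T$. This proves iii). □

*Remark 4.1:* The theorem covers first-order models when $\beta$ is small, and every $\beta$ when the lag is long. The local form (4.2) is that of the square-root map of impact oscillators [12].

## V. Several Controls: Arbitrary Dynamics

*Theorem 5.1:* Let $\beta\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\Psi:\mathbb R^d\to\mathbb R^d$ be continuous with $|\Psi|\le\Omega$. There are a model (2.1), (2.2) with discount factor $\beta$, $\|A\|<1$, and $R,W\succ0$, and constants $\nu>0$ and $\bar U_1,\dots,\bar U_d$, with the following property.

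For every $z_0$ with $|z_0|\le\Omega$, there is a nonempty open set of priors for which the optimal policy is unique and linear, and the rescaled variances of its first $d$ controls,

$$z_{j+1,i}=\nu^{-1}\big(Eu_{4Tj,\,i}^2-\bar U_i\big),\qquad 1\le i\le d,$$

satisfy

$$|z_{j+1}-\Psi(z_j)|\le\varepsilon\qquad\text{for all }j\ge0.$$

We first approximate $\Psi$ by a network of scalar units, and then embed that network in the recursion of Proposition 4.1. The main obstacle is that units fed by the same state variable become correlated. We remove these correlations by operating the units at widely separated distances from the singular point $p=4$.

### A. A Network That Iterates the Map

Let $\mathcal B$ be the closed ball of radius $\Omega+1$. There is a function

$$\tilde\Psi(z)=\sum_{i=1}^N\alpha_i\sqrt{1+\omega_i'z},\qquad \alpha_i,\omega_i\in\mathbb R^d,$$

such that $|\omega_i'z|\le\frac12$ and $|\tilde\Psi-\Psi|\le\varepsilon/4$ on $\mathcal B$. Indeed, the derivatives of $\sqrt{1+\omega'z}$ with respect to $\omega$ at zero give nonzero multiples of all monomials in $z$. They are uniform limits of difference quotients, and polynomials are dense. This is the standard argument of [9].

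We use three types of unit. If the units currently hold values $Z_j$, their next values are as follows:

- an *inverter* takes $-\sum_jB_{ij}^2Z_j$, with freely chosen $B_{ij}$;
- a *root* takes $\sqrt{1-Z_{j(i)}}$;
- a *relay* takes $\frac2{15}Z_{j(i)}$.

Distinct roots and relays have distinct inputs $j(i)$. An inverter can form any linear combination of quantities that are available with both signs. Writing $r_i=\sqrt{1+\omega_i'z}$, we can therefore arrange four layers, each computed from the preceding one:

| Layer | Units | Values |
|---|---|---|
| 0 | $2d$ inverters | $z$ and $-z$ |
| 1 | $2N$ inverters | two copies of each $-\omega_i'z$ |
| 2 | $2N$ roots | two copies of each $r_i$ |
| 3 | $N$ inverters and $N$ relays | $-r_i$ and $\frac2{15}r_i$ |

Layer 0 then computes $\tilde\Psi(z)$ and $-\tilde\Psi(z)$ from layer 3. The two copies in layer 1 use identical weights.

Let $n=2d+6N$. List the inverters first, starting with layer 0, then the roots, and then the relays. Let $B_1$ be the matrix of inverter weights, and let $B_2$ and $B_3$ select the inputs of the roots and relays. For a symmetric $n\times n$ matrix $Z$, write $Z^{ab}=B_aZB_b'$ and define

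$$\mathcal N(Z)=\operatorname{diag}\Big(-\operatorname{Dg}Z^{11},\ (I-Z^{22})^{1/2},\ \tfrac2{15}Z^{33}\Big).\tag{5.1}$$

Here $\operatorname{Dg}$ sets off-diagonal entries to zero. On diagonal matrices, $\mathcal N$ is one step of the network.

Call a diagonal matrix *regular* if each layer holds its tabulated values for some $z\in\mathcal B$, possibly a different $z$ for each layer. Let $\mathcal K$ be the closed $\frac14$-neighborhood of the regular matrices. This set is compact, and $I-Z^{22}\succeq\frac14I$ on it.

*Lemma 5.1:* Suppose that $Z_{-1}$ is within $\eta$ of a regular matrix, and that $\|Z_j-\mathcal N(Z_{j-1})\|\le2\eta$ whenever $Z_{j-1}\in\mathcal K$. If $\eta$ is small enough, all $Z_j$ lie in $\mathcal K$. Moreover, the first $d$ diagonal entries of $Z_{j+4}$ are within $O(\eta)$ of $\tilde\Psi$ applied to those of $Z_j$, uniformly in $j$.

*Proof:* The blocks of $\mathcal N(Z)$ linking different layers vanish. The block of each layer is a Lipschitz function of the block of the preceding layer.

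For every $Z\in\mathcal K$, the layer-1 block of $\mathcal N(Z)$ is diagonal with two identical halves. Three perturbed steps later, the layer-0 block is therefore within $C_0\eta$ of a matrix of the form $\operatorname{diag}(z^+,-z^+)$. The constant $C_0$ does not depend on earlier errors.

Now suppose that a layer-0 block is within $C_0\eta$ of $\operatorname{diag}(z,-z)$, with $z\in\mathcal B$. Its three successors are within $C_1\eta$ of their tabulated values, and $|z^+-\tilde\Psi(z)|\le C_1\eta$, for a fixed $C_1$. Since $|\tilde\Psi|\le\Omega+\frac14$ on $\mathcal B$, we have $z^+\in\mathcal B$ for small $\eta$. The same bounds hold for the computations already in progress in $Z_{-1}$. Induction on $j$ proves the lemma. □

### B. Embedding the Network

*Lemma 5.2:* For every $\eta>0$ there are an invertible $A$ with $\|A\|<1$, a matrix $R\succ0$, a diagonal matrix $\bar X$, and constants $\nu>0$ and $\bar U_i$, with the following property. For all $Z\in\mathcal K$, the matrix $P=A(\bar X-\nu Z)A'+R$ is positive definite and satisfies

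$$\|q(P)-\bar X+\nu\mathcal N(Z)\|<\eta\nu,\tag{5.2}$$

$$\big|\big(Pq(P)^{-1}\big)_{ii}-1-\bar U_i-\nu\mathcal N(Z)_{ii}\big|<\eta\nu\quad\text{for each inverter }i.\tag{5.3}$$

*Proof:* Let $H=\operatorname{diag}(h_i)$ with $h_i=h^i$, indexed by the inverters. We choose $h$ large first and $\nu$ small afterwards. All estimates are uniform on $\mathcal K$. Put

$$S=\begin{pmatrix}H^2-2H^{1/2}Z^{11}H^{1/2}&-(2H)^{1/2}Z^{12}\\ -Z^{21}(2H)^{1/2}&I-Z^{22}\end{pmatrix}.$$

We claim that $S$ is uniformly positive definite for large $h$, and that

$$S^{1/2}=\operatorname{diag}\big(H-\operatorname{Dg}Z^{11},\ (I-Z^{22})^{1/2}\big)+O(h^{-1/2}).\tag{5.4}$$

We use the standard bound $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|/(2\sqrt a)$ for $S_1,S_2\succeq aI$. Define

$$\Delta_{ij}=\frac{2\sqrt{h_ih_j}}{h_i+h_j}\,Z^{11}_{ij}.$$

Then $\Delta=\operatorname{Dg}Z^{11}+O(h^{-1/2})$ and $(H-\Delta)^2=S_{11}+\Delta^2$. Both $(H-\Delta)^2$ and $S_{11}$ dominate $h^2I/4$ for large $h$. Hence $S_{11}^{1/2}=H-\Delta+O(h^{-1})$.

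Next consider

$$\Sigma=\begin{pmatrix}S_{11}^{1/2}&H^{-1}S_{12}\\ S_{21}H^{-1}&S_{22}^{1/2}\end{pmatrix}.$$

Its off-diagonal blocks are $O(h^{-1/2})$, so $\Sigma\succeq\frac13I$ for large $h$. Since $S_{11}^{1/2}-H$ is bounded, block multiplication gives $\Sigma^2-S=O(h^{-1/2})$. This proves the claim. Fix $h$ so that the error in (5.4) is below $\eta/2$.

Now define

$$A=\begin{pmatrix}(2\nu H)^{1/2}B_1\\ \nu^{1/2}B_2\\ \frac12B_3\end{pmatrix},\qquad \bar X=\operatorname{diag}\big(2I-\nu H,\ 2I,\ \tfrac34I\big),$$

$$R=\operatorname{diag}\big(4I+\nu^2H^2,\ (4+\nu^2)I,\ \tfrac98I\big)-A\bar XA'.$$

As $\nu\to0$, we have $\|A\|\to\frac12$ and $R\to\operatorname{diag}(4I,4I,\frac58I)$. Group the inverters and roots together. Then

$$P=\begin{pmatrix}4I+\nu^2S&O(\nu^{3/2})\\ O(\nu^{3/2})&\frac98I-\frac\nu4Z^{33}\end{pmatrix}.$$

The spectra of the two diagonal blocks are separated by a fixed gap. By the perturbation theory of invariant subspaces [15, Ch. V], an orthogonal matrix $I+O(\nu^{3/2})$ makes $P$ block diagonal and changes these blocks by $O(\nu^3)$.

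At $p=\frac98$, formula (4.1) gives $q=\frac34$ and $dq/dp=\frac8{15}$. Using (4.2) on the other block, we obtain

$$q(P)=\operatorname{diag}\Big(2I-\nu S^{1/2},\ \tfrac34I-\tfrac2{15}\nu Z^{33}\Big)+o(\nu).$$

Together with (5.4), this gives (5.2). The upper block of $Pq(P)^{-1}$ is $2I+\nu S^{1/2}+o(\nu)$, which gives (5.3) with $\bar U_i=1+\nu h_i$.

All required inequalities are strict, and $\mathcal K$ is compact. They therefore survive a sufficiently small change of $A$ that makes it invertible. □

*Proof of Theorem 5.1:* Take $A$, $R$, $\bar X$, and $\nu$ from Lemma 5.2. Apply Proposition 4.1 with tolerance $\eta\nu$, choosing $\mathcal D$ to contain all the matrices $P$ of that lemma. Its hypothesis on $\beta^T$ holds for a sufficiently long lag.

Choose a regular matrix whose layer 3 corresponds to $z_0$. Let $Z_{-1}$ range over its open $\eta$-neighborhood, and put

$$P_0=A(\bar X-\nu Z_{-1})A'+R.$$

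Since $A$ is invertible, these priors form an open set.

Along the optimal policy, define $Z_j=(\bar X-X_{jT})/\nu$. Then $P_{jT}=A(\bar X-\nu Z_{j-1})A'+R$. Proposition 4.1 and (5.2) supply the hypothesis of Lemma 5.1. By (5.3) and Proposition 4.1 ii), $z_{j+1}$ differs by $O(\eta)$ from the first $d$ diagonal entries of $Z_{4j}$. Hence

$$|z_{j+1}-\tilde\Psi(z_j)|=O(\eta)\qquad(j\ge0),$$

with a constant depending only on the network. For small $\eta$, all $z_j$ lie in $\mathcal B$, and the conclusion follows. □

*Remark 5.1:* Let $\Psi$ be constant near each point of a finite cycle, and let it map each such point to the next. For small $\varepsilon$, the rescaled variances then follow that cycle forever, from an open set of priors. Failure to converge is thus not confined to exceptional initial conditions.

## VI. Conclusion

In the models constructed here, the optimal policy keeps the linear form found in [1], but its gains need not converge. A cycle appears already in the ARMA extension with one control. Two controls permit chaos, and sufficiently many permit an approximation of any bounded continuous dynamics. Stability, time invariance, Gaussian noise, and concavity of the covariance program together do not justify replacing the optimal policy by a steady state.

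These are existence results, and the coefficients are specially chosen. The oscillations constructed for Theorems 3.1 and 5.1 are small in absolute size. We have not shown that the cycle of Theorem 3.1 attracts other priors, or that the scrambled set of Theorem 4.1 has positive measure. Whether one control and a stable ARMA process can produce chaos remains open.

## Appendix

In the model of [6], $u_k$ is planned money growth, $y_k$ is realized money growth, and $Cx_k$ measures the policy maker's private taste for surprise. The covariance $P_k$ is its informational advantage over the public. Several controls correspond to instruments that the public monitors with different accuracy.

In Section IV, the poorly monitored instrument lets the policy maker profit from private information tomorrow while revealing almost none of it. When $\lambda$ is near one, using a unit of that information today and saving it are almost equally valuable. Beyond the threshold $p=4$, a slightly larger advantage provokes so much stronger a response that the public ends up better informed. This is the decreasing branch of $q$. Periods of greater and lesser transparency can then follow one another without any change in preferences, institutions, or the distribution of shocks.
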